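# Optimal Decentralized Private Eigenvectors and the Price of Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately agents holding the rows of a matrix $X$ can publish the leading eigenvectors of $XX^\top$ under $(\epsilon,\delta)$-Differential Privacy (DP). This is the task of the Decentralized Differentially Private Power Method (D-DP-PM) of Campbell, Scaglione and Peisert. For $n$ rows, rank $k$ and a sufficiently large eigengap $\Delta$, the minimax mean squared sine is asymptotically
$$(1-\delta)\left(\frac{(k+2)\,n}{4\Delta e^{\epsilon}}\right)^{2/(k+2)}$$
when $n/(k\Delta)\to\infty$ and the $(k+2)$-th root of the bracket tends to zero. The lower bound holds for a trusted curator, and a two-round local protocol attains it in every dimension. We also find the minimax rate of mechanisms that, like D-DP-PM, output the direction of a centered Gaussian vector. It is $\sqrt{n\ln(1/\delta)/(\Delta\epsilon)}$, so preserving Gaussianity requires an exponentially larger privacy budget. One-round protocols lie in between, with rate $n/(\Delta\epsilon)$.

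## I. Introduction

Spectral embeddings assign coordinates to each sample of a dataset $X\in\mathbb R^{n\times d}$ through the leading eigenvectors of $XX^\top$. Campbell, Scaglione and Peisert [1] ask for these eigenvectors when the rows of $X$ are private and spread over $m\ge2$ agents. Their D-DP-PM starts from a Gaussian vector, uses only linear updates and adds Gaussian noise. Its final iterate is therefore a centered Gaussian vector, a property on which their privacy and convergence analyses both rest.

We ask how far this method can be improved, both within that design and outside it. For one eigenvector, with $\nu=n/\Delta$ and $\Delta$ sufficiently large, the answers are as follows.

| Mechanisms | Minimax error (order, capped at 1) | Budget $\epsilon$ for small error $\alpha$ |
|---|---|---|
| Centered Gaussian output, including D-DP-PM | $\sqrt{\nu\ln(1/\delta)/\epsilon}$ | $\Theta(\nu\ln(1/\delta)/\alpha^2)$ |
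| One round, including the baseline of [1] | $\nu/\epsilon$ | $\Theta(\nu/\alpha)$ |
| Two rounds, or any curator | $(\nu e^{-\epsilon})^{2/3}$ | $\ln\nu+\frac32\ln\frac1\alpha+O(1)$ |

### A. Notation and Preliminaries

The rows $x_1,\dots,x_n$ of $X$ lie in the unit ball. The eigenvalues of $XX^\top$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $P$ projects onto its top $k$ eigenvectors. The error of a rank-$k$ orthogonal projector $\hat P$ is
$$\mathrm{err}=\|\hat P-P\|_F^2/(2k),$$
the average squared sine of the principal angles. For $k=1$ this is the square of the metric in [1].

The *risk* of a mechanism is the supremum of $\mathbb E\,\mathrm{err}$ over all $d$ and all $X$ with $\lambda_k-\lambda_{k+1}\ge\Delta$. The parameter $\Delta$ is public. We write
$$\nu=\frac{n}{k\Delta}\ge1,\qquad H=\left(\frac{(k+2)\,n}{4\Delta e^\epsilon}\right)^{1/(k+2)}.$$
The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. The norm $\|\cdot\|$ is Euclidean or spectral, and $\omega_k$ is the volume of the unit ball of $\mathbb R^k$.

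**Definition 1.** Two datasets are adjacent if they differ in one row, by a vector of norm at most 1. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all adjacent $X,X'$ and all events $E$.

Privacy is required whether or not $X$ has an eigengap. The probabilistic DP used in [1] implies Definition 1, so our lower bounds cover it.

**Threat Model:** Agents are honest but curious, and each agent's view must be DP in the rows of the others. All agents output the same estimate, so that estimate is DP in every row. Lower bounds for a curator therefore apply to every network. In one *round*, each agent relays one message to the whole connected network. Public random coins are available.

### B. Prior Art

Most work on private PCA with row adjacency estimates right singular vectors [2], [3], whose error can vanish as $n$ grows. The coherence-based results [4], [5] use other adjacency relations. Our problem differs because each output coordinate describes one individual.

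The closest results concern low-rank approximation. Hardt and Roth [6] prove reconstruction lower bounds. Upadhyay [7] gives a one-round local algorithm with additive Frobenius error $\tilde O(k\sqrt n/\epsilon)$ in the usual range of small $\epsilon$. These results do not determine the large-$\epsilon$ tradeoff, and Theorem 3 shows that small angular error requires large $\epsilon$.

We use several known ideas.

- The decay $e^{-2\epsilon/3}$ is that of the scalar staircase mechanism [8], which has vector versions [9]. For fixed $k$, additive noise of this kind gives error of order $\nu e^{-2\epsilon/(k+2)}$, which exceeds our rate by a factor $\nu^{k/(k+2)}$.
- Ghazi et al. [10] characterize optimal scalar randomizers for a given prior.
- Our first round uses a Gaussian form of the randomizer of Duchi, Jordan and Wainwright [11], [12]. Whitening by a noisy covariance also appears in [3].
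- Privacy of a centered Gaussian with padded covariance is due to Blocki et al. [13].
- Reconstruction by an adversary who knows all other rows is studied in [14].

To our knowledge, none of the three minimax rates above was known.

**Contributions:**

- We find the minimax risk for every rank, including its leading constant, and attain it in two rounds without a trusted party.
- We prove a lower bound for centered Gaussian outputs with arbitrary data-dependent covariance. It is tight in $n/\Delta$, $\epsilon$ and $\delta$.
- We give an error floor for D-DP-PM that holds on every dataset.
- We find the one-round minimax rate, which shows that the second round is necessary.

## II. Proposed Method

The first round finds a public linear map from rows to $k$-dimensional scores. The second spends almost the whole budget on releasing each score once. Throughout this section, $\eta\in(0,1/10]$ and $H\le1/2$. The latter implies $e^\epsilon\ge6\nu$.

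### A. Learning the Score Map

Put $t_\eta=\tanh(\eta/2)$. For a vector $a$ with $\|a\|\le1$, draw $Z$ from the density
$$\varphi(z)\bigl(1+t_\eta\|a\|\operatorname{sign}\langle a,z\rangle\bigr),$$
where $\varphi$ is the standard Gaussian density. Then $\mathbb EZ=t_\eta\sqrt{2/\pi}\,a$ and $\mathbb EZZ^\top=I$. Thus $\mathcal A(a)=Z/(t_\eta\sqrt{2/\pi})$ is unbiased. We apply $\mathcal A$ to matrices by treating them as vectors.

A random projection approximately preserves $XX^\top$. Projecting the rows before applying $\mathcal A$ therefore removes all dependence on $d$.

### B. Releasing a Score

The second randomizer keeps the relative error of a score roughly constant. Set
$$h=\frac H{1-H},\qquad \rho(s)=h\max\{\|s\|,1/\nu\},\qquad \tau=\frac1{e^{\epsilon-\eta}-1}.$$
For $s$ in the unit ball of $\mathbb R^k$, let $f_s$ be the uniform density on the ball with center $s$ and radius $\rho(s)$. Define
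$$F(y)=\frac{(1+h)^k}{\omega_k\,\rho(y)^k}\,\mathbf 1\{\|y\|\le1+h\}.$$
The randomizer $\mathcal Q(s)$ returns $s$ with probability $\delta$. Otherwise it samples from the density $(f_s+\tau F)/(1+\tau\int F)$. Taking $\delta=0$ gives pure DP.

**Algorithm 1: Two-round private eigenspace**

1. **Init:** Let $D=\lceil\sqrt n\rceil$. Draw a public $\Pi\in\mathbb R^{D\times d}$ with independent $\mathcal N(0,1/D)$ entries. Set $\tilde x_i=\Pi x_i/\max\{1,\|\Pi x_i\|\}$.
2. **Round 1:** For each row, share $\mathcal A(\tilde x_i\tilde x_i^\top)$. Let $\hat A$ be the symmetric part of the sum of these messages.
3. If $\hat A$ has $k$ eigenvalues that are at least $(1-\eta)\Delta$, let $(\hat\Lambda,\hat V)$ be its top $k$ eigenpairs and set $B=\sqrt{(1-\eta)\Delta}\,\hat\Lambda^{-1/2}\hat V^\top$. Otherwise set $B=0$.
4. **Round 2:** For each row, share $y_i=\mathcal Q(B\tilde x_i)$.
5. **Return** the projector onto a $k$-dimensional space containing the columns of $Y=[y_1\cdots y_n]^\top$.

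## III. Analysis

We first analyze Algorithm 1 and then turn to the two restricted classes. All proofs are in the Appendix.

### A. Privacy

**Theorem 1.** The entire transcript of Algorithm 1 is $(\epsilon,\delta)$-DP, even when a row is replaced by an arbitrary point of the unit ball.

Each row is randomized separately, so the guarantee holds for every partition of the rows and under collusion.

### B. Optimal Accuracy

**Theorem 2.** For $H\le1/2$ and $\eta\in(0,1/10]$, Algorithm 1 has risk at most
$$(1-\delta)H^2\left(1+C\Bigl(\eta+H+\frac{\ln2\nu}{\nu}\Bigr)\right)+\frac{Cn^{3/2}}{\eta^4\Delta^2}.$$

**Theorem 3.** Let $\nu\ge2$, $\delta\le1/2$, $\eta\in(0,1/10]$ and $\Delta\ge3\eta^{-2}\ln(2k/\eta)$. For every $\epsilon\ge0$, every $(\epsilon,\delta)$-DP mechanism has risk at least
$$\gamma\,(1-\delta-\eta)\frac{H^2}{(1+H)^2},\qquad \gamma=\max\left\{\frac1{60},\,1-C\Bigl(\eta+\frac{\ln\nu}\nu\Bigr)\right\}.$$
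This holds already for $d=k$.

**Corollary 1.** Let $\delta\le1/2$, and let $\mathcal R$ be the minimax risk of either curators or two-round protocols.

1. If $\nu\ge2$ and $\Delta\ge Cn^{3/4}/\min\{1,H\}$, then $\mathcal R\asymp\min\{1,H^2\}$, uniformly in $k$.
2. If $\nu\to\infty$, $H\to0$ and $H\Delta/n^{3/4}\to\infty$, then $\mathcal R=(1+o(1))(1-\delta)H^2$.

Part 1 takes $\eta=1/10$ and uses $\mathrm{err}\le1$ when $H>1/2$. Part 2 lets $\eta\to0$ slowly. In particular, for fixed $k$, $\nu\ge2$ and $\epsilon$, no amount of data drives the error to zero.

### C. The Price of Gaussianity

Let $k=1$. Call a mechanism *centered Gaussian* if it releases an $(\epsilon,\delta)$-DP vector $q\sim\mathcal N(0,\Omega(X))$ and uses the direction of $q$ as its estimate. The map $\Omega$ is arbitrary, and $q=0$ counts as error 1. D-DP-PM shares its unnormalized final iterate, so every private instance of it belongs to this class.

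**Theorem 4.** Let $\epsilon\ge1$, $0<\delta\le1/4$, $\nu\ge8$ and $\Delta\ge\max\{\sqrt n,\,C\epsilon\ln^3n\}$. The minimax risk of centered Gaussian mechanisms is
$$\asymp\min\left\{1,\sqrt{\frac{\nu\ln(1/\delta)}{\epsilon}}\right\}.$$

The proof starts from the fact that adjacent covariances satisfy $\Omega'\preceq K_0\Omega$, where
$$K_0=\frac{2(\epsilon+\ln(1/\delta))}{z_\delta^2}\asymp1+\frac{\epsilon}{\ln(1/\delta)},\qquad \Pr[\mathcal N(0,1)>z_\delta]=\delta.$$
The difficulty is that a mechanism can also change the overall scale of $\Omega$ with the data. We show that beating the stated rate would force this scale to decay exponentially as nonzero rows are added. A counting argument then ties the scale to many eigenvalues of $\Omega$, and privacy prevents all of these from moving that quickly.

For D-DP-PM itself, a simpler argument applies to every dataset.

**Proposition 1.** Let $n\ge2$ and $0<\delta\le1/4$. Fix the network and all parameters of D-DP-PM independently of the data, and suppose its final iterate is $(\epsilon,\delta)$-DP. For every $X$ with $\Omega=\Omega(X)\neq0$ and leading eigenvector $u$ of $XX^\top$,
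$$1-\frac{u^\top\Omega u}{\operatorname{Tr}\Omega}\ge\frac{1-1/n}{K_0},\qquad \mathbb E\,\mathrm{err}\ge\frac c{\sqrt{K_0}}.\tag{1}$$

The first quantity is the one that the convergence proof of [1] bounds from above.

### D. One-Round Protocols

**Theorem 5.** Let $k=1$, $\epsilon\ge1$, $\delta\le1/4$, $\nu\ge16$ and $\Delta\ge C\epsilon\sqrt n$. Suppose the agents can be split into two groups, each holding at least $n/4$ rows. The minimax risk of one-round protocols is $\asymp\min\{1,\nu/\epsilon\}$.

## IV. Numerical Evaluation

We run no experiments. Instead we evaluate the first bound in (1) at five privacy levels listed in [1] for its AMI dataset, which has $n=1352$.

| $\epsilon$ | 5 | 10 | 20 | 40 | 100 |
|---|---|---|---|---|---|
| $\delta$ | $0.007$ | $5\cdot10^{-5}$ | $2\cdot10^{-8}$ | $4\cdot10^{-17}$ | $4\cdot10^{-43}$ |
| $K_0$ (rounded) | 3.30 | 2.63 | 2.50 | 2.24 | 2.10 |
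| Floor | 0.30 | 0.37 | 0.39 | 0.44 | 0.47 |

Here $\delta\approx e^{-\epsilon}$, so $K_0$ stays bounded and raising $\epsilon$ does not lower the floor. The experiments in [1] project the releases onto a subspace before computing a Rényi divergence. Projection can reduce the divergence, so that computation need not certify Definition 1. The additive term of Theorem 2 is not small at this sample size, and we make no claim about Algorithm 1 on this dataset.

## V. Conclusion

For a large eigengap, two rounds of local randomization estimate the eigenvectors of $XX^\top$ as accurately as a trusted curator, to first order. Requiring either a single round or a centered Gaussian output raises the necessary budget from logarithmic to polynomial in $\nu/\alpha$. We have not optimized the additive term in Theorem 2, and the minimax risk remains open for gaps below the range of Corollary 1.

## Appendix

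We use four standard facts.

- **(F1)** [15] The top-$k$ projectors of symmetric matrices $A,A'$ differ in norm by at most $2\|A-A'\|/(\lambda_k(A)-\lambda_{k+1}(A))$.
- **(F2)** [16] An $a\times b$ matrix of independent standard normals or uniform signs has norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$.
- **(F3)** [17] Suppose a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most 1, has mean $\mu I$. For $\eta\le1$, its eigenvalues lie in $[(1-\eta)\mu,(1+\eta)\mu]$ with probability at least $1-2ke^{-\eta^2\mu/3}$.
- **(F4)** [18] The product of the $j$ largest singular values is submultiplicative.

### A. Privacy Proofs

#### 1) Theorem 1

Any two output densities of $\mathcal A$ have ratio at most $(1+t_\eta)/(1-t_\eta)=e^\eta$.

We always have $\|B\|\le1$, so the scores lie in the unit ball. The function $\rho$ is $h$-Lipschitz. On the support of $f_s$ we therefore have $\rho(y)\le(1+h)\rho(s)$ and $\|y\|\le1+h$. Hence $f_s\le F$, and
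$$f_s+\tau F\le(1+1/\tau)(f_{s'}+\tau F)=e^{\epsilon-\eta}(f_{s'}+\tau F).$$
Thus $\mathcal Q$ is $(\epsilon-\eta,\delta)$-DP. Given the preceding transcript, a row affects only its own message in each round. Composition finishes the proof. ∎

#### 2) Adjacent Gaussian covariances

**Lemma 1.** Let $0<\delta\le1/4$. Suppose $\mathcal N(0,\Omega)$ and $\mathcal N(0,\Omega')$ satisfy the DP inequality in both directions.

(a) $\Omega'\preceq K_0\Omega$ and $\Omega\preceq K_0\Omega'$.

(b) Write $\Omega'=\Omega^{1/2}\Gamma\Omega^{1/2}$, with $\Gamma\succeq0$ supported on the common range. If $\epsilon\ge1$, at most $5\epsilon$ eigenvalues of $\Gamma$ exceed 16.

*Proof.* (a) Let a linear functional have variances $\sigma^2$ and $\sigma'^2>0$ under the two laws. Its absolute value exceeds $z_\delta\sigma'$ with probability $2\delta$ under the second law. Under the first, this probability is at most $\exp(-z_\delta^2\sigma'^2/(2\sigma^2))$. So $\delta\le\exp(\epsilon-z_\delta^2\sigma'^2/(2\sigma^2))$, which gives $\sigma'^2\le K_0\sigma^2$.

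(b) Suppose $j\ge1$ eigenvalues exceed 16. Whiten by $\Omega$, project onto their eigenvectors and take the squared norm. This statistic is $\chi_j^2$ under the first law and stochastically dominates $16\chi_j^2$ under the second. It exceeds $4j$ with probability at most $e^{-j/2}$ and at least $1/2$, respectively. Hence $1/4\le e^{\epsilon-j/2}$, and $j\le5\epsilon$. ∎

### B. Accuracy Proofs

#### 1) Theorem 2

We may assume $\Delta>n^{3/4}$, since otherwise the bound exceeds 1. Then $k<D$.

*Round 1.* Let $\tilde X$ have rows $\tilde x_i$, and put $\tilde A=\tilde X^\top\tilde X$. For $x,x'$ in the unit ball, $\langle\Pi x,\Pi x'\rangle-\langle x,x'\rangle$ has second moment at most $2/D$. The clipping factor of $x$ differs from 1 by at most $\bigl|\|\Pi x\|^2-\|x\|^2\bigr|$. Each entry of $\tilde X\tilde X^\top-XX^\top$ therefore has second moment at most $18/D$.

Let $Z_i$ be the draw made by $\mathcal A$ on $a_i=\tilde x_i\tilde x_i^\top$. Resampling its component along $a_i$ gives
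$$Z_i=Z_i'+\xi_i\,a_i/\|a_i\|_F,$$
where $Z_i'$ is standard Gaussian and $\mathbb E\xi_i^2\le2$. The last term is omitted if $a_i=0$. Apply (F2) to $\sum_iZ_i'$, and bound the centered sum of the remaining terms in Frobenius norm. This gives $\mathbb E\|\hat A-\tilde A\|^2\le CnD/\eta^2$. Consequently
$$\psi:=\frac{\|\tilde X\tilde X^\top-XX^\top\|+\|\hat A-\tilde A\|}\Delta\quad\text{satisfies}\quad\mathbb E\psi^2\le\frac{Cn^{3/2}}{\eta^2\Delta^2}.$$

Work on the event $\mathcal G=\{\psi\le\eta\}$. Weyl's inequality gives $\lambda_k(\hat A)\ge\max\{(1-\eta)\Delta,\lambda_{k+1}(\tilde A)\}$, and $\tilde A$ has gap at least $(1-2\eta)\Delta$. Let $Y_0=\tilde XB^\top$, with rows $s_i$. Since $B\hat AB^\top=(1-\eta)\Delta I$,
$$(1-2\eta)\Delta I\preceq Y_0^\top Y_0\preceq\Delta I.\tag{2}$$

Let $\tilde P$ and $\tilde V\tilde V^\top$ be the top-$k$ left and right singular projectors of $\tilde X$. By (F1),
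$$\|(I-\tilde P)Y_0\|\le\sqrt{\lambda_{k+1}(\tilde A)}\;\|(I-\tilde V\tilde V^\top)\hat V\|\sqrt{\Delta/\lambda_k(\hat A)}\le C\psi\sqrt\Delta,$$
and $\|\tilde P-P\|\le2\psi$. So the projector $P_0$ onto the columns of $Y_0$ satisfies $\|P_0-P\|\le C\psi$.

Since $(I-\hat P)Y=0$, inequality (2) gives
$$\tfrac12\|\hat P-P_0\|_F^2\le\frac{\|Y-Y_0\|_F^2}{(1-2\eta)\Delta}.$$
Use the triangle inequality on $\mathcal G$, in the form $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$, and Markov's inequality for its complement. This yields
$$\mathbb E\,\mathrm{err}\le\frac{1+\eta}{1-2\eta}\,\frac{\mathbb E[\mathbf 1_{\mathcal G}\|Y-Y_0\|_F^2]}{k\Delta}+\frac{Cn^{3/2}}{\eta^4\Delta^2}.\tag{3}$$

*Round 2.* We have $h/(1+h)=H$ and $H^{k+2}=k(k+2)\nu e^{-\epsilon}/4$. Polar integration gives
$$\int F(y)\|y\|^2dy\le\frac{k(1+h)^2}{2H^k}=\frac{2h^2e^\epsilon}{(k+2)\nu},\qquad \int F\le\frac{k(1+\ln2\nu)}{H^k}\le\frac{4h^2e^\epsilon(1+\ln2\nu)}{(k+2)\nu}.$$
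Since $F$ is even,
$$\frac{\mathbb E\|\mathcal Q(s)-s\|^2}{1-\delta}\le\frac k{k+2}h^2(\|s\|^2+\nu^{-2})+\tau\int F(y)(\|y\|^2+\|s\|^2)\,dy.$$
On $\mathcal G$ we have $\sum_i\|s_i\|^2\le k\Delta=n/\nu$. Summing over rows gives
$$\frac{\mathbb E[\mathbf 1_{\mathcal G}\|Y-Y_0\|_F^2]}{k\Delta}\le(1-\delta)h^2\left[\frac{k}{k+2}\Bigl(1+\frac1\nu\Bigr)+\frac{2\tau e^\epsilon}{k+2}\Bigl(1+\frac{2+2\ln2\nu}\nu\Bigr)\right].$$
Finally, $\tau e^\epsilon=(e^{-\eta}-e^{-\epsilon})^{-1}\le1+C(\eta+1/\nu)$ and $h^2\le H^2(1+6H)$. Substituting into (3) proves the theorem. ∎

#### 2) Theorem 3

*The prior.* Let $\mu$ be the measure with density $\kappa\|s\|^{-k}/\omega_k$ on the shell $\nu^{-1/2}\le\|s\|\le1$ in $\mathbb R^k$, where
$$\kappa=\frac{2(1+3\eta)}{k(\nu-1)}.$$
Its mass is $p=(1+3\eta)\ln\nu/(\nu-1)\le1.3\ln2<1$. Draw the rows independently from the probability measure $\mu_*$ obtained by adding an atom of mass $1-p$ at the origin. Then $\mathbb E\,x_ix_i^\top=(1+3\eta)(\Delta/n)I$.

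In this proof, define $h\in(0,1)$ by
$$\frac{2\kappa e^\epsilon}{k+2}\Bigl(\frac h{1-h}\Bigr)^{k+2}=1-p.\tag{4}$$
Equivalently, $h/(1-h)=\gamma_0^{1/(k+2)}H$ with $\gamma_0=(1-p)(1-1/\nu)/(1+3\eta)$. Hence $h^2\ge\gamma_0H^2/(1+H)^2$.

*One row.* Consider laws $Q_s$ on $\mathbb R^k\cup\{\bot\}$ such that $Q_s(E)\le e^\epsilon Q_0(E)+\delta$ for all events $E$ and all $\|s\|\le1$. Define the loss $L(s,y)=\|s-y\|^2$, with $L(s,\bot)=h^2\|s\|^2$. We claim that
$$\mathbb E_{s\sim\mu_*,\,y\sim Q_s}L(s,y)\ge(1-\delta)h^2\,\mathbb E\|s\|^2.\tag{5}$$

Let $G(s,y)=(h^2\|s\|^2-L(s,y))_+$. For $y\in\mathbb R^k\setminus\{0\}$,
$$G(s,y)=(1-h^2)\left(\frac{h^2\|y\|^2}{(1-h^2)^2}-\Bigl\|s-\frac y{1-h^2}\Bigr\|^2\right)_+,$$
and $G(s,y)>0$ implies $\|s\|\ge\|y\|/(1+h)$. Using $\int(R^2-\|x\|^2)_+dx=2\omega_kR^{k+2}/(k+2)$ and (4), we obtain
$$e^\epsilon\int G(s,y)\,\mu(ds)\le\frac{2\kappa e^\epsilon}{k+2}\,\frac{h^{k+2}\|y\|^2}{(1+h)(1-h)^{k+1}}\le(1-p)L(0,y).$$
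The outer inequality also holds for $y\in\{0,\bot\}$, where $G=0$.

Since $0\le G\le h^2\|s\|^2$, privacy gives $\mathbb E_{Q_s}G(s,y)\le e^\epsilon\mathbb E_{Q_0}G(s,y)+\delta h^2\|s\|^2$. As $L\ge h^2\|s\|^2-G$, it follows that
$$\int\mathbb E_{Q_s}L(s,y)\,\mu(ds)\ge(1-\delta)h^2\,\mathbb E\|s\|^2-(1-p)\,\mathbb E_{Q_0}L(0,y).$$
Adding the contribution of the atom proves (5).

*From a subspace to rows.* Given the output $\hat P$, set $y_i=\bot$ if $\hat P_{ii}>\eta$. Otherwise set
$$y_i=\frac{\sum_{l\ne i}\hat P_{il}x_l}{1-\hat P_{ii}}.$$
In the second case, row $i$ of $(I-\hat P)X$ equals $(1-\hat P_{ii})(x_i-y_i)$. The first case occurs for at most $k/\eta\le\eta k\Delta$ rows. Thus
$$\sum_iL(x_i,y_i)\le\frac{\|(I-\hat P)X\|_F^2}{(1-\eta)^2}+\eta h^2k\Delta.\tag{6}$$

Let $\mathcal E_i$ be the event $\Delta I\preceq\sum_{l\ne i}x_lx_l^\top\preceq(1+5\eta)\Delta I$. By (F3), $\Pr(\mathcal E_i)\ge1-\eta$. This event depends only on the other rows. Given those rows, $y_i$ is a post-processing of $\hat P$, so (5) applies. Therefore
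$$\sum_i\mathbb E[\mathbf 1_{\mathcal E_i}L(x_i,y_i)]\ge(1-\eta)(1+3\eta)(1-\delta)h^2k\Delta\ge(1-\delta)h^2k\Delta.$$

If any $\mathcal E_i$ holds, then $X$ has gap at least $\Delta$ and $\lambda_1\le(1+6\eta)\Delta$. In that case $\|(I-\hat P)X\|_F^2\le(1+6\eta)k\Delta\,\mathrm{err}$. By (6), the risk is at least
$$\frac{(1-\eta)^2}{1+6\eta}(1-\delta-\eta)h^2.$$
The factor $\gamma_0(1-\eta)^2/(1+6\eta)$ is at least $1-C(\eta+\ln\nu/\nu)$. Its minimum, at $\nu=2$ and $\eta=1/10$, exceeds $1/60$. ∎

### C. Gaussianity Proofs

#### 1) Signal and noise

For $q\sim\mathcal N(0,\Omega)$ and a unit target $u$, put $V=u^\top\Omega u$. If $V=0$, the error is 1. Otherwise define
$$\theta=\Omega u/V=u+b,\qquad N=\Omega-V\theta\theta^\top,\qquad a=\operatorname{Tr}N/V.$$
Then $b\perp u$, $N\succeq0$ and $Nu=0$.

**Lemma 2.** $\mathbb E\,\mathrm{err}\ge c\min\{1,\|b\|^2+\sqrt a\}$.

*Proof.* Write $q=\sqrt V(g\theta+\xi)$, with $g\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,N/V)$ independent. The squared tangent of the angle to $u$ is $\|gb+\xi\|^2/g^2$.

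Since $\mathbb E\|\xi\|^4\le3a^2$, the Paley–Zygmund inequality gives $\Pr(\|\xi\|^2\ge a/2)\ge1/12$. By symmetry, given $g$, this event and $g\langle b,\xi\rangle\ge0$ hold together with probability at least $1/24$. When they do,
$$\mathrm{err}\ge\tfrac12\min\{1,\|b\|^2+a/(2g^2)\}.$$
Now use $\Pr(g^2\le a)\ge c\min\{1,\sqrt a\}$. ∎

#### 2) Proposition 1

The last update of D-DP-PM adds independent noise $\mathcal N(0,\sigma^2I)$, so $\Omega\succeq\sigma^2I$. If row $i$ is replaced by zero, coordinate $i$ of the final iterate consists of that noise alone. Lemma 1(a) gives $\Omega_{ii}\le K_0\sigma^2$, and hence $V\le\operatorname{Tr}\Omega\le nK_0\sigma^2$.

For $w\perp u$,
$$w^\top Nw=\min_t(w+tu)^\top\Omega(w+tu)\ge\sigma^2\|w\|^2.$$
Thus $\operatorname{Tr}\Omega-V\ge\operatorname{Tr}N\ge(n-1)\sigma^2$. This proves the first bound, and Lemma 2 gives the second. ∎

#### 3) Theorem 4, lower bound

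Put $\ell=\lceil\Delta\rceil$, $r=n/\ell\ge4$ and $K=\max\{K_0,r\}$. It suffices to show that the risk is at least $c\sqrt{r/K}$.

For $S\subset[n]$, consider the one-column dataset $\mathbf 1_S$, with target $u(S)=\mathbf 1_S/\sqrt{|S|}$. Call $|S|$ its *level*. Suppose the claimed bound fails for a sufficiently small $c$. By Lemma 2, on all levels from $\ell$ to $2\ell$,
$$V(S)>0,\qquad\|b(S)\|^2\le\beta,\qquad \operatorname{Tr}N(S)\le\beta^2V(S),\qquad\text{where }\beta=c_0\sqrt{r/K}.$$
Here $c_0\le10^{-3}$ is a constant that we may take as small as needed. In particular, $\operatorname{Tr}\Omega(S)\le2V(S)$ on these levels.

*Step 1: adjacent sets.* An *edge* is a pair $(S,S')$ with $S'=S\cup\{i\}$, $i\notin S$ and $\ell\le|S|<2\ell$. Call it *upper-good* if $\theta_i(S')\ge1/(2\sqrt\ell)$, and *lower-good* if $|\theta_i(S)|\le1/(8\sqrt\ell)$. The bound on $\|b\|^2$ gives two estimates:

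- For each $S'$, at most a fraction $25\beta$ of the edges ending at $S'$ are not upper-good.
- For each $S$, at most a fraction $128\beta/r$ of the edges starting at $S$ are not lower-good.

On an edge that is good in both senses,
$$V(S')\le16\ell K\,N_{ii}(S),\qquad V(S)\le64\ell K\,N_{ii}(S').\tag{7}$$
For the first inequality, take $w=e_i-\theta_i(S)u(S)$. Then $w^\top\Omega(S)w=N_{ii}(S)$. Since $\|\theta(S')\|\le2$, we also have $w^\top\theta(S')\ge1/(4\sqrt\ell)$, so $w^\top\Omega(S')w\ge V(S')/(16\ell)$. Now apply Lemma 1(a).

For the second, take $w=e_i-\theta_i(S')u(S')$ and argue in the same way. Here $u(S')^\top\theta(S)\ge1/2$, so $|w^\top\theta(S)|\ge1/(8\sqrt\ell)$.

*Step 2: bounded $r$.* Multiplying the inequalities in (7) and applying AM–GM gives
$$\frac{N_{ii}(S)}{V(S)}+\frac{N_{ii}(S')}{V(S')}\ge\frac1{16\ell K}.$$
This holds for at least half the edges between levels $\ell$ and $\ell+1$. The mean of the left side over all those edges is at most $2\beta^2/\ell$. Hence $\beta^2\ge1/(64K)$, which is a contradiction if $r\le2^{18}$ and $c_0$ is small. From now on assume $r>2^{18}$.

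*Step 3: the signal must decay.* Define $\zeta$ by $(32K)^\zeta=r^{1/16}$. Then
$$\frac1{16}\ge\zeta\ge\frac1{16(1+\ln(32K/r))}\ge c\sqrt{r/K}.$$
Let $M_l$ be the mean of $V(S)^\zeta$ on level $l$. We average $V(S')^\zeta$ over the edges between levels $l$ and $l+1$, counting only upper-good edges. For those that are also lower-good, use (7) and Jensen's inequality over $i\notin S$. For the others, use $V(S')\le K\operatorname{Tr}\Omega(S)\le2KV(S)$ and $(2K)^\zeta\le r$. This yields
$$(1-25\beta)M_{l+1}\le\bigl[(32K\beta^2/r)^\zeta+128\beta\bigr]M_l.$$
Choose $c_0$ so that $32K\beta^2/r\le2^{-19}$ and $\beta\le\zeta/1000$. Since $2^{-18\zeta}-2^{-19\zeta}\ge0.3\zeta\ge153\beta$, we get $M_{l+1}\le2^{-18\zeta}M_l$. Therefore
$$M_{2\ell}\le2^{-18\zeta\ell}M_\ell.\tag{8}$$

*Step 4: a slowly varying scale.* Let $j=\lceil5\epsilon\log_2K\rceil$. Since $K\le Cn$, we have $j\le C\epsilon\ln n$ and $\zeta\ge c/\ln n$. The hypothesis on $\Delta$ thus ensures
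$$j<n,\qquad n^{j+1}\le2^{\zeta\ell},\qquad128\ell\le2^\ell.\tag{9}$$
For every $S\subset[n]$, let $W(S)$ be the geometric mean of the $j$ largest eigenvalues of $\Omega(S)$. By Lemma 1 and (F4), adjacent sets satisfy
$$W(S')\le16K^{5\epsilon/j}W(S)\le32W(S)\tag{10}$$
in both directions. We claim that, for $S$ uniform on level $\ell$ and every integer $1\le t\le\ell$,
$$\Pr\bigl[V(S)\ge64\ell(32K)^tW(S)\bigr]\le2n^jr^{-t/4}.\tag{11}$$

To prove this, remove a uniformly random $t$-subset $J$ from $S$, leaving $S_0$. Let $\mathcal H$ be the span of $j$ leading eigenvectors of $\Omega(S_0)$. On the event in (11), every unit $w\perp\mathcal H$ satisfies
$$V(S)\bigl(w^\top\theta(S)\bigr)^2\le K^tw^\top\Omega(S_0)w\le K^tW(S_0)\le(32K)^tW(S)\le\frac{V(S)}{64\ell}.$$
So $\theta(S)$ is within $1/(8\sqrt\ell)$ of $\mathcal H$.

Fix a $1/(8\sqrt\ell)$-net of the radius-2 ball in $\mathcal H$, depending only on $S_0$, of size at most $(1+32\sqrt\ell)^j\le n^j$. Some net point $z$ is within $1/(4\sqrt\ell)$ of $\theta(S)$. The set $A_z=\{i:z_i\ge1/(4\sqrt\ell)\}$ then contains every $i$ with $\theta_i(S)\ge1/(2\sqrt\ell)$. Those indices make up at least three quarters of $S$. By Markov's inequality, given $S$, they make up at least half of $J$ with probability at least $1/2$.

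On the other hand, every net point has $|A_z|\le64\ell$. Given $S_0$, the set $J$ is a uniform $t$-subset of at least $n/2$ indices. So for each fixed net point,
$$\Pr\bigl[|J\cap A_z|\ge t/2\mid S_0\bigr]\le2^t(128/r)^{t/2}\le r^{-t/4}.$$
A union bound over the net proves (11).

*Step 5: the signal cannot decay that fast.* By (9), the bound (11) is below 1 at $t=\ell$. So some set on level $\ell$ has $V<64\ell(32K)^\ell W$, and (10) shows that $W>0$ everywhere.

Put $Z=V/(64\ell W)$. Any two sets on level $\ell$ are at most $2\ell$ steps apart. Lemma 1(a) and (10) therefore give $Z\le2(32K)^{3\ell}\le(32K)^{4\ell}$ on that level. Splitting at the thresholds $(32K)^t$ and using (11),
$$\mathbb EZ^\zeta\le r^{1/16}+\sum_{t=1}^{\ell-1}2n^jr^{(t+1)/16-t/4}+2n^j\le n^{j+1}.$$
Sets on levels $\ell$ and $2\ell$ are at most $3\ell$ steps apart, and $W\le2V$ on level $2\ell$. By (9) and (10),
$$M_\ell\le n^{j+1}\bigl(128\ell\cdot32^{3\ell}\bigr)^\zeta M_{2\ell}\le2^{17\zeta\ell}M_{2\ell}.$$
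Since $M_\ell>0$, this contradicts (8). ∎

#### 4) Theorem 4, upper bound

Put $L=\ln(1/\delta)$. We may assume $\epsilon\ge L$, since otherwise the claimed rate is 1. Let $v$ be a top right singular vector of $X$, and define
$$T(X)=\min\{1,(\lambda_1-\lambda_2)/\Delta\}\,vv^\top.$$
A curator releases $q=XT(X)g+\sigma\xi$, where $g$ and $\xi$ are independent standard Gaussian vectors and $\sigma^2=1296L/\epsilon$.

*Privacy.* Adjacent datasets satisfy $\|X^\top X-X'^\top X'\|\le1$. By (F1) and Weyl's inequality, $\|T(X)-T(X')\|\le4/\Delta$. So $XT(X)-X'T(X')$ has rank at most 2 and norm at most $1+4\sqrt n/\Delta\le6$. Its product with $g$ has squared norm at most $144L$, except with probability $e^{-2L}\le\delta/2$.

Given such a $g$, the privacy loss is distributed as $\mathcal N(\mu^2/2,\mu^2)$ with $\mu^2\le\epsilon/9$. It exceeds $\mu^2/2+2\mu\sqrt L\le\epsilon$ with probability at most $\delta/2$. Hence $q$ is $(\epsilon,\delta)$-DP.

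*Accuracy.* If the gap is at least $\Delta$, then $\Omega=\lambda_1uu^\top+\sigma^2I$. Put $a=\nu\sigma^2$. Jensen's inequality in the noise orthogonal to $u$ gives
$$\mathbb E\,\mathrm{err}\le\int\frac a{a+x^2}\,\varphi(x)\,dx\le\sqrt{\pi a/2}.\qquad∎$$

### D. One-Round Proofs

#### 1) Theorem 5, upper bound

Take $\eta=1/10$. Along with its Round 1 message, each row sends $\lfloor\epsilon\rfloor$ independent copies of $\mathcal A(\tilde x_i)$. The total budget is at most $\epsilon$. The average $\bar x_i$ of these copies has mean $\tilde x_i$ and covariance at most $(C/\epsilon)I$. Given $\Pi$, it is independent of $B$.

Every agent computes $y_i=B\bar x_i$ and returns the span of $Y$. Inequality (3) does not depend on how $Y$ is generated. It bounds the risk by $C\nu/\epsilon+Cn^{3/2}/\Delta^2\le C\nu/\epsilon$. ∎

#### 2) Theorem 5, lower bound

Let $d=\lceil C_2(\nu+\epsilon)\rceil$ for a large constant $C_2$. The hypotheses ensure that $n$ is large and $d\le n$. The first group holds a matrix $A$ with independent uniform entries $\pm d^{-1/2}$. The second holds $\lceil2\Delta\rceil$ copies of $e_J$, with $J$ uniform in $[d]$, and zero rows otherwise.

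By (F2), with probability at least $1-2e^{-n}$ we have $\|A\|^2\le C_1n/d\le\kappa\Delta$, where $\kappa=C_1/C_2\le1$. On this event, $\lambda_1\in[2\Delta,4\Delta]$ and $\lambda_2\le\|A\|^2$, so the gap is at least $\Delta$. By (F1), the angle between $e_J$ and the top right singular vector has sine at most $\kappa$. The column $s=Xe_J$ therefore satisfies
$$\|(I-\hat P)s\|\le\sqrt{4\Delta\,\mathrm{err}}+\kappa\|A\|.$$

For each row $i$ of the first group, guess the sign of $s_i$ by that of $\hat s_i=\sum_{l\ne i}\hat P_{il}s_l$, breaking ties arbitrarily. Let $U$ count the wrong guesses. Each wrong guess has $|s_i-\hat s_i|\ge d^{-1/2}$. Also, $s_i-\hat s_i=((I-\hat P)s)_i+\hat P_{ii}s_i$ and $\sum_i\hat P_{ii}^2\le1$. On the same event, then,
$$U\le3\bigl(4d\Delta\,\mathrm{err}+\kappa^2C_1n+1\bigr).\tag{12}$$

Now fix $i$ and the other rows of $A$. The messages of the first group do not depend on $J$. An observer who sees them and the public coins can simulate the second group for every value of $J$, and so guess all $d$ signs of $x_i$.

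If the protocol is run with row $i$ replaced by zero, these guesses are independent of $x_i$. By Hoeffding's inequality, at least $3d/4$ of them are then correct with probability at most $e^{-d/8}$. By privacy, the same probability in the real execution is at most $e^{\epsilon-d/8}+\delta\le1/2$. So the guess at the uniform coordinate $J$ is wrong with probability at least $1/8$, and $\mathbb EU\ge n/32$.

The exceptional event contributes at most $2ne^{-n}$ to $\mathbb EU$. Taking expectations in (12), with $C_2$ large, shows that the risk is at least $cn/(d\Delta)\ge c\min\{1,\nu/\epsilon\}$. ∎
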